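# Quasianalytic Optimization without Constraint Qualifications by a Filtering Branch and Bound in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract** The filtering branch and bound of Eichfelder, Klamroth and Niebling ends with $\varepsilon$-efficient points of a biobjective counterpart, which need not be feasible or nearly optimal for the constrained problem. Branch-and-bound methods that guarantee both properties rely on regularity of the constraints. We remove this requirement for real-analytic data and, more generally, for data in a quasianalytic Denjoy–Carleman class. Our model provides derivatives of all orders, exact real arithmetic and exact solutions of strongly convex subproblems. For every $\varepsilon>0$, our algorithm stops with a proof of infeasibility or with an exactly feasible $\varepsilon$-minimal point. That point is an exact global minimizer if the prescribed box width is small enough. For $\varepsilon=0$, the algorithm stops precisely when there are finitely many global minimizers, and it returns all of them. For deterministic methods in this model, we show that quasianalyticity, derivatives of unbounded order and the finiteness condition are each necessary.

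## 1 Introduction and Motivation

Lower bounds in spatial branch and bound converge under very weak assumptions. Upper bounds require feasible points, and a thin feasible set may be missed by every point that the algorithm examines. We ask when finitely many convex subproblems nevertheless suffice to find a good feasible point.

### 1.1 Feasibility in the Filtering Branch and Bound

Eichfelder, Klamroth and Niebling [4] treat the objective $f$ and the largest constraint value $G$ as two objectives. For twice continuously differentiable data, their main result says that an $\alpha$BB method for this pair stops, and that the two filter points next to the level $G=0$, if they exist, have $\varepsilon$-efficient pre-images [4, Theorems 3 and 4]. For the constrained problem, this gives a point with $G\le\varepsilon/2$. A feasible $\varepsilon$-minimal point is guaranteed only under an additional condition on the final filter [4, Lemmas 8 and 9].

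*Example 1* On $X=[0,3]\times[0,1]$, consider
$$\min\ x_1\quad\text{s.t.}\quad g(x)=(2-x_1)\big((x_2-\sin x_1)^2+(x_1-\cos x_1)^4\big)\le0 .$$
Let $\xi\approx0.7391$ solve $\xi=\cos\xi$. The feasible set consists of the strip $x_1\ge2$ and the isolated point $z=(\xi,\sin\xi)$. The minimal solution $z$ is not a KKT point, and all strictly feasible points have objective value above $2$. Thus, even for $\varepsilon=1$, an algorithm has to hit $z$ exactly.

### 1.2 Related Literature

Kirst, Stein and Steuermann [10] obtain convergent upper bounds by steps along Mangasarian–Fromovitz directions. Feasibility verification in the presence of equality constraints is developed in [5, 6]. Kirst and Füllner [9] tighten the right-hand sides. Schwarze, Stein, Kirst and Rodestock [17] use the improvement function, which also underlies our discarding test. Each of these convergence results assumes some regularity of the constraints. Tuy [19] instead changes the solution concept so that isolated feasible points are disregarded.

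Our construction uses two known ideas. First, singular zeros can be made regular by adding derivative conditions such as Jacobian minors. This is called deflation, see [7, 11]. Second, Wilkie [20] showed that nonempty zero sets in suitable Noetherian rings of smooth functions contain a regular zero of a square system. Macintyre and Wilkie [12] enumerate such systems in their conditional decision procedure for the real exponential field. Section 3 adapts Wilkie's argument to sets of minimal solutions.

In the quasianalytic setting, Miller [13] obtains a decision procedure from two oracles, one of which decides whether a coordinate vanishes identically on an implicitly defined manifold. No such identity test is available here.

### 1.3 Contribution

We strengthen the conclusion of [4] from $\varepsilon$-efficiency to exact feasibility and $\varepsilon$-minimality, and after finitely many rounds to exact minimality and efficiency. The data must be quasianalytic, but nothing is assumed about the geometry of the feasible set. The new upper bounding step costs at most one convex problem per box.

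Section 2 fixes the model of computation. Section 3 shows that some minimal solution is a regular zero of iterated Jacobian determinants. Section 4 contains the algorithm and the main result, Theorem 3, which also treats $\varepsilon=0$ and bounds the number of boxes for analytic data. Section 5 proves that the assumptions are necessary in our model. In particular, the guarantee is impossible for general $C^2$ or $C^\infty$ data. Section 6 returns to Example 1.

The analysis in [4] also takes convex subproblems to be solved exactly, but here this idealization is essential (Remark 1). We make no claim about floating-point implementations.

## 2 Definitions and Notations

Let $X=[\underline x,\overline x]\subseteq\mathbb R^n$ with $\underline x<\overline x$. Let $h=(h_0,\dots,h_r)=(f,g_1,\dots,g_r)$, $r\ge1$, be smooth, meaning $C^\infty$, on a neighborhood of $X$. With $G=\max_k g_k$, the problem and its counterpart are
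$$\min_{x\in X} f(x)\ \text{ s.t. }\ G(x)\le0\quad (P),\qquad\qquad \min_{x\in X}\ (f(x),G(x))\quad (MOP).$$
Equations may be included as pairs of inequalities. The feasible set $S$ of $(P)$ may be empty. Otherwise, $f^*$ denotes the minimal value, and we set
$$\psi(x)=\max\{f(x)-f^*,G(x)\}.$$
This function is nonnegative on $X$ and vanishes exactly at the (globally) minimal solutions. The norm on $\mathbb R^n$ is Euclidean, and $\omega(B)$ is the diameter of a box $B$.

**Definition 1** Let $\varepsilon>0$.

(i) A point $x\in S$ is *$\varepsilon$-minimal* if $f(x)<f^*+\varepsilon$.

(ii) A point $x\in X$ is *$\varepsilon$-efficient* if no $y\in X$ satisfies $f(y)\le f(x)-\varepsilon$ and $G(y)\le G(x)-\varepsilon$ with at least one strict inequality. It is *efficient* if the same holds with $0$ in place of $\varepsilon$.

(iii) A minimal solution $z$ has *order* $N\in\{1,2,\dots\}$ if there is $c>0$ with $\psi(x)\ge c\|x-z\|^N$ for all $x\in X$ near $z$. It has *finite order* if this holds for some $N$.

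### 2.1 Denjoy–Carleman Classes

Let $M=(M_j)_{j\ge0}$ satisfy $1=M_0\le M_1$, $M_j^2\le M_{j-1}M_{j+1}$ and $\sup_{j\ge1}(M_{j+1}/M_j)^{1/j}<\infty$. The class $C^M$ consists of the smooth functions $u$ for which every compact subset of the domain admits a constant $K$ with
$$|\partial^\mu u|\le K^{|\mu|+1}\,|\mu|!\,M_{|\mu|}\qquad\text{for all multi-indices }\mu .$$
The choice $M_j=1$ gives the analytic functions. Every class $C^M$ contains these, and is closed under sums, products, differentiation, composition and local inversion of maps with nonsingular Jacobian [3].

The class is *quasianalytic* if each member with connected domain and vanishing Taylor series at one point is zero. By the Denjoy–Carleman theorem [8, Theorem 1.3.8], this holds if and only if
$$\sum_{j\ge1}\frac{M_{j-1}}{jM_j}=\infty. \tag{1}$$

**Lemma 1** *If $h$ belongs to a quasianalytic class $C^M$, every isolated minimal solution $z$ has finite order.*

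*Proof* By [16], the expansion of the real field by the restrictions of $C^M$ functions to compact boxes is o-minimal and polynomially bounded. The function $s\mapsto\min\{\psi(x)\mid x\in X,\ \|x-z\|=s\}$ is definable in this structure and positive for small $s>0$. Hence, for some $N$, it is at least $s^N$ for all small $s>0$. ∎

### 2.2 Admissible Operations

Real numbers are stored, combined and compared exactly. The data are accessed only through the following operations.

**(O1) Range bounds.** Given a box $B\subseteq X$, a derivative $u=\partial^\mu h_k$ and $\eta>0$, return any numbers $l,l'$ with
$$l<\min_Bu<l+\eta,\qquad l'-\eta<\max_Bu<l'.$$

**(O2) Evaluation.** Given $x\in X$, $\mu$ and $k$, return $\partial^\mu h_k(x)$.

**(O3) Convex problems.** Given a box $B\subseteq X$ and disjoint finite index sets $J\ne\emptyset$ and $J'$, solve
$$\min_{x\in B}\ \max_{j\in J}\varphi_j(x)\quad\text{s.t.}\quad\varphi_j(x)\le0,\ j\in J'.$$
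Each $\varphi_j(x)$ is a chosen smooth function of $x$ and of the values $\partial^\mu h_k(x)$ with $|\mu|\le p$. We call $p$ the *order* of the problem. The operation may be used only if every $\varphi_j$ has a positive definite Hessian on $B$. It returns the unique minimal solution or reports infeasibility.

Operation (O1) models interval arithmetic with subdivision. Our algorithm uses (O3) only with $J'=\emptyset$. The general form makes the negative results of Section 5 stronger.

## 3 Relations between Minimal Solutions and Regular Zeros

Write $[a_1,\dots,a_n]=\det(\nabla a_1,\dots,\nabla a_n)$. Let $\mathcal F_0$ consist of $f$, all $g_k$, all differences $g_k-g_l$, and all functions $x_i-c$ with $c\in\mathbb Q\cup\{\underline x_i,\overline x_i\}$. Define
$$\mathcal F_{\ell+1}=\mathcal F_\ell\cup\{[a_1,\dots,a_n]\mid a_1,\dots,a_n\in\mathcal F_\ell\},\qquad \mathcal F=\bigcup_{\ell\ge0}\mathcal F_\ell .$$
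Each member of $\mathcal F$ is a polynomial in $x$ and finitely many derivatives of $h$. These formal expressions form a countable list that does not depend on $h$. For $z\in X$, put
$$V_\ell(z)=\operatorname{span}\{\nabla a(z)\mid a\in\mathcal F_\ell,\ a(z)=0\}.$$

**Definition 2** A point $z\in X$ is *resolvable at level $\ell$* if $V_\ell(z)=\mathbb R^n$. It is *resolvable* if this holds for some $\ell$.

Thus a resolvable point is a common zero of $n$ members of $\mathcal F$ with independent gradients. The next lemma describes what happens when the increasing spaces $V_\ell(z)$ stall.

**Lemma 2** *Let $z\in X$ and $q=n-\dim V_\ell(z)>0$. There are an open ball $\Omega\subseteq\mathbb R^q$ around $0$ and a smooth map $\gamma\colon\Omega\to X$ with $\gamma(0)=z$ and $\|\gamma(y)-z\|\ge\|y\|$ that have the following properties.*

*(i) The point $\gamma(y)$ is resolvable for a dense set of $y\in\Omega$.*

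*(ii) Let $m\ge1$ satisfy $V_{\ell+m-1}(z)=V_\ell(z)$. Let $u\in\mathcal F_0$ satisfy $u(z)=0$ or $\nabla(u\circ\gamma)(0)=0$. Then all derivatives of $u\circ\gamma$ of orders $1,\dots,m$ vanish at $0$.*

*(iii) If $h$ belongs to $C^M$, so does $\gamma$.*

*Proof* Choose $a_1,\dots,a_{n-q}\in\mathcal F_\ell$ that vanish at $z$ and whose gradients at $z$ form a basis of $V_\ell(z)$. We include among them every $x_i-z_i$ with $z_i\in\{\underline x_i,\overline x_i\}$. Add coordinate functions so that
$$\Phi=(a_1,\dots,a_{n-q},x_{i_1},\dots,x_{i_q})$$
has Jacobian determinant $\Delta$ with $\Delta(z)\ne0$. Define $\gamma(y)=\Phi^{-1}(\Phi(z)+(0,y))$ on a small ball.

Coordinates of $z$ that lie at a bound stay fixed along $\gamma$, so $\gamma$ maps into $X$ if the ball is small enough. Since $\gamma_{i_j}(y)=z_{i_j}+y_j$, the distance estimate holds. Property (iii) follows from the closure properties of $C^M$.

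If all $c_j=z_{i_j}+y_j$ are rational, then $\gamma(y)$ is a regular zero of $(a_1,\dots,a_{n-q},x_{i_1}-c_1,\dots,x_{i_q}-c_q)$. This proves (i).

For (ii), let $D_jv$ be the Jacobian determinant of $\Phi$ after its component $x_{i_j}$ has been replaced by $v$. Then $D_j$ maps $\mathcal F_{\ell+s}$ into $\mathcal F_{\ell+s+1}$ for $s\ge0$, and the chain rule gives
$$(D_jv)\circ\gamma=(\Delta\circ\gamma)\,\partial_j(v\circ\gamma). \tag{2}$$
If $v\in\mathcal F_{\ell+m-1}$ vanishes at $z$, then $\nabla v(z)\in V_\ell(z)$ is a combination of the $\nabla a_i(z)$. Since $a_i\circ\gamma=0$, we obtain
$$v\in\mathcal F_{\ell+m-1},\ v(z)=0\quad\Longrightarrow\quad D_jv(z)=0\ \text{ for all }j. \tag{3}$$
By (2) or (3), either hypothesis on $u$ gives $D_ju(z)=0$ for all $j$. Repeated use of (3) yields $D_{j_s}\cdots D_{j_1}u(z)=0$ for $1\le s\le m$.

By (2), the function $(D_{j_s}\cdots D_{j_1}u)\circ\gamma$ equals $(\Delta\circ\gamma)^s\,\partial_{j_s}\cdots\partial_{j_1}(u\circ\gamma)$ plus a combination, with smooth coefficients, of derivatives of $u\circ\gamma$ of orders $1,\dots,s-1$. Induction on $s$ proves (ii). ∎

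**Theorem 1** *Let $S\ne\emptyset$.*

*(i) If $h$ belongs to a quasianalytic class $C^M$, some resolvable point is minimal for $(P)$ and efficient for $(MOP)$.*

*(ii) For arbitrary smooth $h$, every minimal solution of order $N$ is resolvable at level $n(N-1)$.*

*Proof* (i) Let $z$ minimize $G$ over the compact set of minimal solutions. Then $z$ is efficient. Choose $\ell$ with $V_{\ell'}(z)=V_\ell(z)$ for all $\ell'\ge\ell$. If this space is $\mathbb R^n$, we are done. Otherwise, take $\gamma$ from Lemma 2. Part (ii) of that lemma applies for every $m$. By quasianalyticity, $u\circ\gamma$ is therefore constant whenever $u\in\mathcal F_0$ and either $u(z)=0$ or $u\circ\gamma$ has a local minimum at $0$.

Fix $k$ with $g_k(z)=G(z)$. If $g_l(z)=g_k(z)$, then $(g_l-g_k)\circ\gamma=0$. After shrinking $\Omega$, we thus have $G\circ\gamma=g_k\circ\gamma$. If $G(z)=0$, this function is zero. If $G(z)<0$, it is negative after shrinking $\Omega$ again. In both cases $\gamma(\Omega)\subseteq S$.

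Hence $f\circ\gamma$ has a minimum at $0$ and is constant, so all points of $\gamma(\Omega)$ are minimal. By the choice of $z$, the function $g_k\circ\gamma$ now has a minimum at $0$ and is constant too. Thus all points of $\gamma(\Omega)$ are minimal and efficient, and Lemma 2(i) provides a resolvable one.

(ii) Let $z$ have order $N$ with constant $c$. Suppose that $V_{\ell+N-1}(z)=V_\ell(z)\ne\mathbb R^n$ for some $\ell$, and apply Lemma 2 with $m=N$. Constraints that are active at $z$ satisfy $g_k(\gamma(y))=O(\|y\|^{N+1})$, and the others are negative for small $y$. Since $\psi(\gamma(y))\ge c\|y\|^N$, it follows that
$$f(\gamma(y))-f^*\ge c\|y\|^N\qquad\text{for small }y.$$
In particular, $\nabla(f\circ\gamma)(0)=0$. Lemma 2(ii) then gives $f(\gamma(y))-f^*=O(\|y\|^{N+1})$, a contradiction.

For $N=1$, this shows $V_0(z)=\mathbb R^n$. For $N\ge2$, the dimension increases at least once every $N-1$ levels until it equals $n$. ∎

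## 4 A Filtering $\alpha$BB Algorithm with Auxiliary Objectives

### 4.1 Branching Scheme and Upper Bounds

The algorithm works in rounds. In round $d$, every box in the working list $\mathcal L$ is bisected across its first longest edge. The resulting boxes have a common diameter $\omega_d$, which decreases strictly to $0$.

To *visit* a point means to evaluate $(f,G)$ there and to update the following objects:

- the filter $\mathcal L_{PNS}$ of nondominated images of visited points, as in [4];
- the least objective value $U$ of a visited feasible point, with $U=\infty$ if there is none;
- the set $\mathcal A$ of visited feasible points with value $U$;
- a point $x^2\in\mathcal A$ with least $G$, whose image is the filter point $q^2$ of [4].

An *auxiliary objective* is an expression $R=a_1^2+\dots+a_n^2$ with $a_i\in\mathcal F$. Fix a sequence $R_1,R_2,\dots$ in which each of these expressions occurs infinitely often. For example, traverse an enumeration in the order $1;1,2;1,2,3;\dots$. Round $d$ uses only $R_d$.

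Before minimizing $R$ on a box $B$, we enclose the entries of its Hessian by interval arithmetic, using (O1) with $\eta$ equal to the longest edge length of $B$. Let $H$ be the symmetric midpoint matrix and $\varrho$ the largest interval radius. We say that $R$ *passes the convexity test* on $B$ if $H-n\varrho I$ is positive definite. Then $\nabla^2R$ is positive definite on $B$, since it differs from $H$ by at most $n\varrho$ in the spectral norm.

### 4.2 Lower Bounds and Discarding Test

Using (O1), fix $\alpha>0$ such that all $\nabla^2h_k+\alpha I$ are positive definite on $X$. On $B=[\underline b,\overline b]$, the $\alpha$BB underestimators [1] are
$$\underline h_k(x)=h_k(x)+\tfrac\alpha2(\underline b-x)^T(\overline b-x),\qquad 0\le h_k-\underline h_k\le\tfrac\alpha8\,\omega(B)^2. \tag{4}$$
For $u\in\mathbb R\cup\{\infty\}$, one convex problem yields
$$t(B,u)=\min_{x\in B}\max\{\underline h_0(x)-u,\ \underline h_1(x),\dots,\underline h_r(x)\},$$
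where the first term is omitted if $u=\infty$. If $t(B,u)>0$, then $B$ contains no feasible point with $f\le u$. We discard $B$ if $t(B,U)>0$.

### 4.3 The Termination Rule

We also use Taylor polynomials with remainder bounds, a standard tool of complete search [15]. For $m\ge1$, let $K_m$ be the bound on the absolute values of all derivatives of $h$ of order $2m$ that (O1) gives on $X$ with $\eta=1$. Set $C_m=n^mK_m/(2m)!$. For $z\in X$, define the polynomials
$$P_k^{z,m}(x)=\sum_{|\mu|<2m}\frac{\partial^\mu h_k(z)}{\mu!}(x-z)^\mu-C_m\|x-z\|^{2m}.$$
Taylor's theorem gives
$$0\le h_k(x)-P_k^{z,m}(x)\le2C_m\|x-z\|^{2m}\qquad\text{for }x\in X. \tag{5}$$

**Termination rule:** *Let $U<\infty$. A box $B$ is settled in round $d$ if one of the following holds.*

*(S1) $t(B,U-\varepsilon)>0$.*

*(S2) For some $z\in\mathcal A\cup\{\operatorname{mid}B\}$ and some $1\le m\le2^d$, the following system has no solution:*
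$$x\in B\setminus\mathcal A,\qquad P_0^{z,m}(x)\le U-\varepsilon,\qquad P_k^{z,m}(x)\le0\quad(k=1,\dots,r).$$

Since $\mathcal A$ is finite, (S2) concerns finitely many polynomial systems. By Tarski's theorem [18], it is decided by finitely many arithmetic operations and comparisons. It is needed only for $\varepsilon=0$ and for the bound on the number of boxes.

### 4.4 The Algorithm

---

**Algorithm 1** Filtering branch and bound with auxiliary objectives

**INPUT:** $(P)$, $\varepsilon\ge0$, $\delta>0$

Start with $\mathcal L=\{X\}$ and no visited points. For $d=1,2,\dots$:

1. Replace each box in $\mathcal L$ by its two halves.
2. For each $B\in\mathcal L$, visit $\operatorname{mid}B$. If $R_d$ passes the convexity test on $B$, also visit $\operatorname{argmin}_{x\in B}R_d(x)$.
3. Remove from $\mathcal L$ every $B$ with $t(B,U)>0$.
4. If $\mathcal L=\emptyset$, stop and report infeasibility.
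5. If $U<\infty$, $\omega_d\le\delta$ and every $B\in\mathcal L$ is settled, stop and return $x^2,\mathcal A,\mathcal L,\mathcal L_{PNS}$.

---

**Lemma 3** *Algorithm 1 stops in step 4 if and only if $S=\emptyset$. Every minimal solution lies in a box of $\mathcal L$ at all times. If the algorithm stops in step 5, the following hold.*

*(i) For $\varepsilon>0$, the point $x^2$ is feasible and $\varepsilon$-minimal. Every $x\in X$ with $f(x)\le U$ and $G(x)\le\varepsilon$, in particular $x^2$, is $\varepsilon$-efficient.*

*(ii) For $\varepsilon=0$, the set $\mathcal A$ is the set of all minimal solutions.*

*Proof* The value $U$ never increases. Hence no box containing a feasible point with $f\le U$ has been discarded. This applies to all minimal solutions, so step 4 cannot stop the algorithm if $S\neq\emptyset$. If $S=\emptyset$, then $U$ stays infinite and $\min_XG>0$. By (4), all sufficiently small boxes are then discarded.

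Suppose that the algorithm stops in step 5, and let $y\in S$ satisfy $f(y)\le U-\varepsilon$. Then $y$ lies in a box of $\mathcal L$. That box violates (S1), so it satisfies (S2), and (5) implies $y\in\mathcal A$.

For $\varepsilon>0$ this is impossible, because $f=U$ on $\mathcal A$. Thus no such $y$ exists, which gives both claims in (i). For $\varepsilon=0$, every minimal solution belongs to $\mathcal A$. Hence $U=f^*$, and (ii) follows. ∎

The parameters $\varepsilon$ and $\delta$ occur only in step 5. For $S\ne\emptyset$, omitting this step gives an *infinite run*, of which every actual run is an initial part.

**Lemma 4** *The infinite run visits every resolvable minimal solution $z$.*

*Proof* Choose $a_1,\dots,a_n\in\mathcal F$ that vanish at $z$ and have independent gradients there, and let $R=\sum_ia_i^2$. Then
$$\nabla^2R(z)=2\sum_i\nabla a_i(z)\nabla a_i(z)^T$$
is positive definite. By Lemma 3, step 2 of round $d$ treats a box $B_d\ni z$. In the convexity test for $R$ on $B_d$, we have $H\to\nabla^2R(z)$ and $\varrho\to0$ as $d\to\infty$. So $R$ passes the test for all large $d$, and $R_d=R$ for one such $d$.

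On this box, $R$ is strictly convex and nonnegative, and it vanishes at $z$. Its unique minimal solution is therefore $z$. ∎

We first treat smooth data.

**Theorem 2** *Let $h$ be smooth, $S\ne\emptyset$ and $\delta>0$.*

*(i) Algorithm 1 stops for every $\varepsilon>0$ if some minimal solution is resolvable or is a limit of points $x\in X$ with $G(x)<0$.*

*(ii) Algorithm 1 stops for $\varepsilon=0$ if every minimal solution has finite order.*

*Proof* (i) We claim that $U\to f^*$ in the infinite run. In the first case, this follows from Lemma 4. In the second case, suppose that the limit $U_\infty$ exceeds $f^*$. Choose $x\in X$ with $G(x)<0$ and $f(x)<U_\infty$. No box containing $x$ is discarded. The midpoints of these boxes are eventually feasible with value below $U_\infty$, a contradiction.

By compactness, $\tau=\min_X\max\{f-f^*+\varepsilon/2,\,G\}$ is positive. Once $U\le f^*+\varepsilon/2$, estimate (4) gives
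$$t(B,U-\varepsilon)\ge\tau-\alpha\omega_d^2/8$$
for every box of round $d$. Hence all boxes satisfy (S1) for large $d$.

(ii) Minimal solutions of finite order are isolated, so the compact set $Z$ of minimal solutions is finite. By Theorem 1(ii) and Lemma 4, eventually $U=f^*$ and $\mathcal A=Z$. Choose $m$ such that every $z\in Z$ has an order smaller than $2m$. By (5), there is $\rho>0$ such that
$$\max\{P_0^{z,m}(x)-f^*,P_1^{z,m}(x),\dots,P_r^{z,m}(x)\}\ \ge\ \psi(x)-2C_m\|x-z\|^{2m}>0$$
for all $z\in Z$ and $x\in X$ with $0<\|x-z\|\le\rho$.

For large $d$, a box that contains a point at distance less than $\rho/2$ from some $z\in Z$ lies within distance $\rho$ of $z$. It therefore satisfies (S2). On all other boxes, $\psi$ is bounded below by one positive constant, so they are discarded for large $d$ by (4). ∎

The second case in (i) is the familiar situation of a Slater-type condition. Our main result needs no such condition.

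**Theorem 3** *Let $f,g_1,\dots,g_r$ belong to a quasianalytic class $C^M$, and let $\delta>0$. In the model of Section 2.2, the following hold.*

*(i) Algorithm 1 stops for every $\varepsilon>0$. It reports infeasibility if $S=\emptyset$. Otherwise it returns a point $x^2$ that is feasible, $\varepsilon$-minimal and $\varepsilon$-efficient.*

*(ii) If $S\ne\emptyset$, there is $\delta_0>0$, independent of $\varepsilon$, such that for $\delta\le\delta_0$ the returned point $x^2$ is minimal for $(P)$ and efficient for $(MOP)$.*

*(iii) For $\varepsilon=0$, the algorithm stops if and only if the set of minimal solutions is finite. In that case, $\mathcal A$ equals this set.*

*(iv) For fixed analytic data and fixed $\delta$, the algorithm generates $O(\log(1/\varepsilon))$ boxes as $\varepsilon\downarrow0$, and it solves at most three convex problems per box.*

*Proof* For $S=\emptyset$, Lemma 3 applies and the run does not depend on $\varepsilon$. So let $S\ne\emptyset$.

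(i) Combine Theorem 1(i), Theorem 2(i) and Lemma 3.

(ii) By Theorem 1(i) and Lemma 4, the infinite run visits a minimal and efficient point $z$ in some round $d_0$. From then on, $f(x^2)=f^*$ and $G(x^2)\le G(z)$. Efficiency of $z$ forces equality, so $x^2$ is efficient too. Take $\delta_0=\omega_{d_0}$.

(iii) If the set is finite, combine Lemma 1, Theorem 2(ii) and Lemma 3(ii). Conversely, if the algorithm stops, Lemma 3(ii) identifies the set of minimal solutions with the finite set $\mathcal A$.

(iv) The functions $\max\{G,0\}$ and $\max\{f^*-f,0\}$ are continuous and subanalytic on $X$, and the second vanishes wherever the first does. The Łojasiewicz inequality [2, Theorem 6.4] gives $c,\theta>0$ with
$$\max\{G,0\}\ge c\,\max\{f^*-f,0\}^\theta\quad\text{on }X.$$
Distinguishing whether $f\le f^*-\varepsilon/2$, we obtain
$$\max\{f-f^*+\varepsilon,\,G\}\ge\tau_\varepsilon:=\min\{\varepsilon/2,\ c(\varepsilon/2)^\theta\}\quad\text{on }X. \tag{6}$$

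Analyticity gives a constant $K$ with $C_m\le K^m$ for all $m\ge1$. Choose $d_1\ge d_0$ with $\omega_{d_1}\le\delta$ and $K\omega_{d_1}^2\le1/2$. In a round $d\ge d_1$ we have $U=f^*$. With $z=\operatorname{mid}B$ and $m=2^d$, the error in (5) is at most $2^{1-m}$ on $B$.

By (6), every box satisfies (S2) as soon as $2^{1-2^d}<\tau_\varepsilon$. The first such $d\ge d_1$ has $2^d=O(\log(1/\varepsilon))$, and fewer than $2^{d+1}$ boxes are generated up to that round. Convex problems occur only in step 2, step 3 and (S1). ∎

The number $\delta_0$ and the constant in (iv) depend on the instance, and we give no estimate for them. Part (iv) does not bound the running time, since (S2) involves polynomials of degree $O(\log(1/\varepsilon))$.

## 5 Necessity of the Assumptions

A *method* for a class of instances is any deterministic rule that chooses its next operation (O1)–(O3), or stops with an output, on the basis of the previous answers. No restriction is placed on its internal computations. On instances of the class, it must respect the Hessian condition in (O3) and work with any valid answers to (O1).

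A point is *revealed* if it is an argument of (O2) or an answer of (O3). We may assume that a method evaluates any point that it outputs. Our proofs use a resisting oracle in the sense of [14].

**Lemma 5** *(i) For data that satisfy the Hessian condition, whether a point $\bar x\in B$ solves a given problem (O3) of order $p$ depends only on the derivatives of $h$ of orders $0,\dots,p+1$ at $\bar x$.*

*(ii) Let finitely many operations and answers be valid for $h$, and let $Z$ be the set of revealed points. There are $s\in\mathbb N$ and $\sigma>0$ such that they are also valid for every smooth $\tilde h$ that satisfies $\|\tilde h-h\|_{C^s(X)}\le\sigma$ and agrees with $h$ on $Z$ up to order $s$.*

*Proof* (i) Feasibility of $\bar x$ depends only on the values $\varphi_j(\bar x)$. For feasible $\bar x$, call $j\in J$ active if it attains the maximum at $\bar x$, and call $j\in J'$ active if $\varphi_j(\bar x)=0$. Then $\bar x$ is minimal if and only if no $x\in B$ satisfies
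$$\nabla\varphi_j(\bar x)^T(x-\bar x)<0\quad\text{for all active }j.$$
Indeed, a short step towards such an $x$ is feasible and improves the objective. Conversely, a better feasible point $x$ has $\varphi_j(x)\le\varphi_j(\bar x)$ for all active $j$, and strict convexity gives the displayed inequalities.

(ii) The strict inequalities in (O1) persist under small perturbations. By compactness, so do the Hessian condition and infeasibility in (O3). For large $s$, the answers of (O2) are unchanged, and the points returned by (O3) are unchanged by (i). ∎

**Theorem 4** *Let $\mathcal C$ be $C^\infty$ or any class $C^M$. Consider a method that returns a minimal solution whenever it stops on a feasible instance in $\mathcal C$. Then it does not stop on any instance in $\mathcal C$ that has a minimal solution without finite order. In particular, it does not stop if there are infinitely many minimal solutions.*

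*Proof* Let $z$ be a minimal solution without finite order, and suppose that the method stops with output $\hat x$. Take $Z$ and $s$ from Lemma 5(ii), choose $2m>s$, and set
$$w(x)=\prod_{y\in Z\cup\{z\}}\|x-y\|^{2m},\qquad\tilde h_k=h_k-\eta w\quad(k=0,\dots,r).$$
For small $\eta>0$, the same run is valid for the feasible instance $\tilde h$ in $\mathcal C$. Its output satisfies $\tilde h_0(\hat x)=f^*$.

Near $z$, we have $w(x)\ge c\|x-z\|^{2m}$ for some $c>0$. Since $z$ does not have order $2m$, there is $x\in X$ with $\psi(x)<\eta w(x)$. This point is feasible for $\tilde h$ and satisfies $\tilde h_0(x)<f^*$, a contradiction.

Finally, an accumulation point of minimal solutions is a minimal solution without finite order. ∎

By Theorems 2(ii) and 4, Algorithm 1 with $\varepsilon=0$ stops on every feasible smooth instance on which any such method stops. The next theorem shows that without the other two assumptions, even a feasible point cannot always be found.

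**Theorem 5** *Let $n=r=1$, $X=[0,1]$ and $f=0$. Consider either*

*(i) any method for a class $C^M$ that is not quasianalytic, or*

*(ii) any method for the analytic class whose problems (O3) have order at most a fixed $p$.*

*Then there are a feasible instance in the class and valid answers for which the method never reveals a feasible point.*

*Proof* In case (ii), put $M_j=1$. Let $\mathcal W\subseteq C^M$ be the Banach space of smooth functions on $(-1,2)$ with
$$\|w\|_{\mathcal W}=\sup_{j,x}\frac{|w^{(j)}(x)|}{2^j\,j!\,M_j}<\infty .$$
It contains all polynomials, and its norm controls each $C^s(X)$ norm. Let $S(w)$ be the feasible set for the constraint $w\le0$.

We first construct a nonempty family $\mathcal G\subseteq\mathcal W$ of functions with $\min_Xw=0$ that has the following property.

(∗) Let $w\in\mathcal G$, let $Z\subseteq X\setminus S(w)$ be finite, and let $s\in\mathbb N$. Then there are $w^+,w^-\in\mathcal G$ and $\hat w\in\mathcal W$, all arbitrarily close to $w$, such that:

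- $w^+$ and $w^-$ agree with $w$ on $Z$ up to order $s$;
- $S(w^+)\cap S(w^-)=\emptyset$;
- $\hat w$ agrees with $w^\pm$ on $S(w^\pm)$, to all orders in case (i) and up to order $p+1$ in case (ii).

*The family in case (i).* The numbers $\lambda_j=M_{j-1}/(jM_j)$ decrease, and they are summable because (1) fails. For $\vartheta>0$, put $\beta_0=\vartheta$ and $\beta_j=\min\{\vartheta,\lambda_j\}$ for $j\ge1$. By [8, Theorem 1.3.5], there is a smooth $b\ge0$ with integral $1$, support in $[0,\sum_j\beta_j]$, and
$$|b^{(j)}|\le\frac{2^j}{\beta_0\cdots\beta_j}.$$
We have $\beta_j=\lambda_j$ for large $j$, and $\lambda_1\cdots\lambda_j=1/(j!M_j)$. Hence all translates of $b$ belong to $\mathcal W$. Moreover, $\sum_j\beta_j\to0$ as $\vartheta\to0$. Countable sums of such functions with small positive coefficients show that every open subset of $(-1,2)$ is the positivity set of a nonnegative member of $\mathcal W$.

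Let $\mathcal G$ consist of the $w\in\mathcal W$ that are nonnegative on $X$ and for which $S(w)$ is an interval of positive length. It contains $0$. Given $w$ and $Z$, choose an open interval $O$ with $S(w)\subseteq O\subseteq(-1,2)$ whose closure avoids $Z$. Choose disjoint compact intervals $I^+,I^-\subseteq S(w)$ of positive length, and nonnegative $b^\pm\in\mathcal W$ with positivity sets $O\setminus I^\pm$.

For small $\eta>0$, set $w^\pm=w+\eta b^\pm$ and $\hat w=w$. Then $S(w^\pm)=I^\pm$, and all derivatives of $w^\pm$ and $\hat w$ vanish on $I^\pm$. This proves (∗).

*The family in case (ii).* Put $N=p+2$. Let $\mathcal G$ consist of the polynomials $w=(x-c)^{2N}u$ with $c\in(0,1)$ and $u>0$ on $X$. For $\tilde c\ne c$ near $c$, set
$$w^+=w,\qquad w^-=(x-\tilde c)^{2N}(u+v),\qquad\hat w=(x-c)^N(x-\tilde c)^Nu .$$
Here $v$ is the Hermite interpolation polynomial that agrees with $\big((x-c)^{2N}(x-\tilde c)^{-2N}-1\big)u$ on $Z$ up to order $s$, with $v=0$ if $Z=\emptyset$. Its degree is bounded and it tends to $0$ as $\tilde c\to c$. We have $S(w^+)=\{c\}$ and $S(w^-)=\{\tilde c\}$, and $\hat w$ vanishes at both points up to order $p+1$. This proves (∗).

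*The instance.* Start with any $w_0\in\mathcal G$. Suppose that the first $j$ answers are valid for $w_j\in\mathcal G$, and that $w_j>0$ on the set $Z_j$ of revealed points. If the method stops, then $w_j$ is the required instance.

Otherwise, Lemma 5(ii) gives $s_j$ and $\sigma_j>0$ such that these answers remain valid for every $w$ with $\|w-w_j\|_{\mathcal W}\le\sigma_j$ that agrees with $w_j$ on $Z_j$ up to order $s_j$. For $j\ge1$, we arrange $s_j\ge s_{j-1}$ and $\sigma_j\le\sigma_{j-1}/2$. Apply (∗) to $w_j,Z_j,s_j$, choosing the three functions within distance $\sigma_j/2$ of $w_j$. If the next operation is (O3), choose them so close that its Hessian condition holds for all three.

For at least one sign, the next operation applied to $w^\pm$ reveals no point of $S(w^\pm)$. This is clear for (O1), and for (O2) it follows from disjointness. If it failed for (O3), the two answers would be distinct. By Lemma 5(i), both would solve the same convex problem for $\hat w$, contrary to uniqueness. Let $w_{j+1}$ be the function with this sign, and give an answer that is valid for it.

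If the construction never ends, the $w_j$ converge to some $w\in\mathcal W$ with $\|w-w_j\|_{\mathcal W}\le\sigma_j$. The limit agrees with $w_j$ on $Z_j$ up to order $s_j$. Thus all answers are valid for $w$, and $w$ is positive at every revealed point. Uniform convergence gives $\min_Xw=0$, so the instance is feasible. ∎

Part (ii) covers $\alpha$BB schemes whose curvature parameters come from (O1), since their subproblems have order $0$. Adding Newton or SQP steps does not help, because (O2) is unrestricted.

*Remark 1* Range bounds alone cannot give Theorem 3. In Example 1, any finite set of answers to (O1) remains valid for $g+\eta$ with small $\eta>0$. Both instances are feasible, but for $\varepsilon=1$ they have no common $\varepsilon$-minimal point.

## 6 Illustrative Example

We exhibit an auxiliary objective that solves Example 1. Put
$$a_1=[x_1,g]=2(2-x_1)(x_2-\sin x_1),\qquad Du=[u,a_1],\qquad a_2=D^3g .$$
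Near $z$, the zero set of $a_1$ is the curve $x_2=\sin x_1$, and $\nabla a_1(z)\ne0$. Along this curve, $D$ acts as $2(2-x_1)\,d/dx_1$, and $g$ equals $(2-x_1)(x_1-\cos x_1)^4$. The latter function has a zero of multiplicity exactly four at $\xi$, so $a_2$ has a simple zero along the curve.

Hence $z$ is a regular zero of $(a_1,a_2)$ and is resolvable at level $4$. On every sufficiently small box containing $z$, minimizing $a_1^2+a_2^2$ is a convex problem with solution $z$. By Theorem 3(iii), Algorithm 1 stops for $\varepsilon=0$ with $\mathcal A=\{z\}$.

## 7 Conclusions

With exact arithmetic, exact convex subproblems and derivatives of all orders, a filtering branch and bound needs no constraint qualification on quasianalytic data. Among the Denjoy–Carleman classes of Section 2.1, these are exactly the classes on which a deterministic method in our model can always find a feasible $\varepsilon$-minimal point of a feasible instance. Exact minimality can be certified precisely when all minimal solutions have finite order. The enumeration of auxiliary objectives was chosen to prove finiteness, and it remains open how to select them efficiently.
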